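\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\hS}{\widehat S}

\begin{document}

\title{Shape and connectedness of the solution sets of monotone vector variational inequalities}
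\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Hieu says that the weak Pareto solution set of a monotone vector variational inequality is connected as soon as it has a bounded component. We prove that this set, completed by its solutions at infinity, always has the shape of a point. We also classify, up to shape, its possible one-point compactifications when the constraint set contains no line. For the Pareto solution set, Hieu's conclusion was known over polyhedra. We show that it holds for all monotone problems over a closed convex set if and only if that set is polyhedral at each of its non-extreme points, and that it holds over every closed convex set for paramonotone problems. The two open questions of Hieu are answered in the negative.
\end{abstract}

\noindent\textbf{Keywords:} Monotone vector variational inequality; Pareto solution set; connected component; trivial shape; solution at infinity; polyhedral cone

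\section{Introduction}

Vector variational inequalities (VVIs) go back to Giannessi \cite{G80}. The optimality conditions of convex and of linear fractional multicriteria problems are monotone VVIs, and this has motivated much work on the topology of their weak Pareto, proper Pareto and Pareto solution sets.

Yen and Lee \cite{LY2000} obtained the connectedness of the weak Pareto solution set over a compact constraint set; sufficient conditions over unbounded sets are given in \cite{ZWF13}. For monotone affine problems over polyhedra, Yen and Yao \cite{YY2011} discovered that a disconnected solution set has only unbounded components. Hieu \cite[Theorems 4.1, 4.3 and 4.4]{Hieu18} proved this for the weak and the proper Pareto solution sets of all monotone VVIs, and for the Pareto solution set when the constraint set is polyhedral. An abstract version for multifunctions with closed graphs is due to Hieu, K\"obis, K\"obis and Schm\"olling \cite{HKKS25}. Two questions were left in \cite{Hieu18}: whether a disconnected Pareto solution set must be unbounded, and whether the solution sets of symmetric monotone VVIs are connected. Recently, Hieu \cite{Hieu26} proved that convex polynomial optimization problems have connected weak Pareto solution sets, and recorded the general convex case as open.

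We strengthen the theorems of \cite{Hieu18} in two ways. The first needs no additional hypothesis. We prove that the weak Pareto solution set, together with its solutions at infinity, is a compact set of trivial shape (Theorem \ref{thm_weak}). This determines the compactly supported cohomology of the solution set in every degree, the result of \cite{Hieu18} being the case of degree zero. In particular, a weak Pareto solution set with a bounded component can be contracted to a point within each of its neighbourhoods. Over constraint sets without lines, the one-point compactifications of weak Pareto solution sets are, up to shape, exactly the suspensions of closed subsets of the simplex of weights (Theorem \ref{thm_real}).

The second concerns the Pareto solution set, which in general is not given by a scalarization formula. We find all constraint sets over which every disconnected Pareto solution set has only unbounded components: they are the sets whose cone of feasible directions is polyhedral at each non-extreme point (Theorem \ref{thm_char}). Polyhedra, strictly convex sets, planar sets and their finite intersections are of this kind. Every other closed convex set carries a monotone bicriteria problem with a bounded disconnected Pareto solution set, which answers the first question of \cite{Hieu18}. For paramonotone problems, and hence for symmetric ones, no condition on the constraint set is needed (Theorem \ref{thm_pareto}). The second question is answered by a smooth convex bicriteria problem in the plane whose three solution sets are disconnected.

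Section \ref{sec_pre} collects the notation and the known results that we use. Section \ref{sec_basic} extends the basic multifunction to infinity. The main theorems are proved in Section \ref{sec_main}, and Section \ref{sec_ex} contains three examples and two questions.

\section{Preliminaries}\label{sec_pre}

Throughout, $K\subset\R^n$ is nonempty, closed and convex, $K_\infty$ is its recession cone, and $F_1,\dots,F_m:K\to\R^n$ are continuous. The closed ball with centre $x$ and radius $r$ is $\Ba(x,r)$, the metric projection onto a closed convex set $B$ is $\Pi_B$, and $s^+=\max\{s,0\}$. Convex cones contain the origin but need not be closed. Inequalities between vectors are componentwise. We put
$$F(x)(d)=\big(\langle F_1(x),d\rangle,\dots,\langle F_m(x),d\rangle\big).$$

\begin{definition}
A point $x\in K$ is a \emph{Pareto solution} of $\VVI(F,K)$ if $y\in K$ and $F(x)(y-x)\le0$ imply $F(x)(y-x)=0$. It is a \emph{weak Pareto solution} if there is no $y\in K$ for which all entries of $F(x)(y-x)$ are negative. These points form the sets $\Sol(F,K)$ and $\Sol^w(F,K)$, respectively.
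\end{definition}

For a single map $Q$, the problem $\VI(Q,K)$ asks for $x\in K$ with $\langle Q(x),y-x\rangle\ge0$ for all $y\in K$. Let $\Delta=\{\xi\in\R^m_+:\sum_l\xi_l=1\}$, let $\ri\Delta$ consist of its points with positive entries, and let $F_\xi=\sum_l\xi_lF_l$. The \emph{basic multifunction} $S$ assigns to $\xi\in\Delta$ the solution set of $\VI(F_\xi,K)$. Its graph is closed. The \emph{proper Pareto solution set} is $\Sol^{pr}(F,K)=S(\ri\Delta)$.

\begin{theorem}[see \cite{LKLY98,LY01}]\label{thm_scal}
One has $\Sol^{pr}(F,K)\subset\Sol(F,K)\subset\Sol^w(F,K)=S(\Delta)$. For polyhedral $K$, the first two sets are equal.
\end{theorem}

\begin{definition}
A map $Q:K\to\R^n$ is \emph{monotone} if $\langle Q(y)-Q(x),y-x\rangle\ge0$ for all $x,y\in K$. A monotone map is \emph{strictly monotone} if equality forces $x=y$, and \emph{paramonotone} if equality forces $Q(y)-Q(x)$ to be orthogonal to $K-K$. The problem $\VVI(F,K)$ is monotone, or paramonotone, when every $F_l$ is.
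\end{definition}

\begin{remark}\label{rem_sym}
The usual definition of paramonotonicity \cite{Iusem98} requires $Q(y)=Q(x)$, so it implies ours. It is well known that gradients of convex functions are paramonotone; here is the argument in our setting. A monotone $C^1$ map $Q$ with symmetric Jacobian has a convex potential $f$ on $K$. If $\langle Q(y)-Q(x),y-x\rangle=0$, then both $x$ and $y$ minimize $f-\langle Q(x),\cdot\rangle$ and $f-\langle Q(y),\cdot\rangle$ on $K$. Hence
$$\langle Q(y)-Q(x),w-y\rangle\ge0\ge\langle Q(y)-Q(x),w-x\rangle\qquad(w\in K).$$
The outer terms are equal, so they vanish. Thus the symmetric monotone problems of \cite{Hieu18} are paramonotone.
\end{remark}

We use three standard facts about a continuous map $Q$; see \cite{FaPa03}. The problem $\VI(Q,K)$ is solvable when $K$ is compact. A solution of $\VI(Q,K\cap\Ba(x,r))$ in the interior of the ball solves $\VI(Q,K)$. If $Q$ is monotone, then $x\in K$ solves $\VI(Q,K)$ exactly when $\langle Q(y),y-x\rangle\ge0$ for all $y\in K$ (Minty's lemma).

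A \emph{compactum} is a compact metrizable space, and \emph{component} means connected component. For Borsuk's notion of shape we refer to \cite{MS82}. A nonempty compact subset of a Euclidean space has \emph{trivial shape}, that is, the shape of a point, if and only if it can be contracted to a point within each of its neighbourhoods. Contractible compacta have trivial shape. \v Cech cohomology is a shape invariant, so compacta of trivial shape are connected and acyclic. The \emph{suspension} $\Sigma Z$ of a compactum $Z$ consists of two cones over $Z$ glued along $Z$. The cone over $\emptyset$ is a point, so $\Sigma\emptyset$ has two points.

\begin{theorem}[Sher \cite{Sher72}]\label{thm_sher}
If there is a continuous surjection between two finite-dimensional compacta all of whose fibres have trivial shape, then the two compacta have the same shape.
\end{theorem}

\begin{theorem}[Browder \cite{Browder60}]\label{thm_browder}
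Let $B\subset\R^n$ be nonempty, compact and convex, let $a>0$, and let $\Phi:[0,a]\times B\to B$ be continuous. Then some component of $\{(\varepsilon,y):\Phi(\varepsilon,y)=y\}$ meets both $\{0\}\times B$ and $\{a\}\times B$.
\end{theorem}

\begin{theorem}[boundary bumping, see {\cite[Chapter V]{Nadler92}}]\label{thm_bump}
Let $X$ be a connected compactum and $Z\subset X$ a nonempty closed set. Then the closure of every component of $X\setminus Z$ meets $Z$.
\end{theorem}

\section{Extended basic multifunctions}\label{sec_basic}

In this section $\VVI(F,K)$ is monotone. We use the hemispherical model of the cosmic closure of $\R^n$ \cite[Chapter 3]{RW98}: a point $x\in\R^n$ is identified with $(x,1)/\|(x,1)\|$ in the unit sphere $\mathbb S^n\subset\R^n\times\R$. A subset of $\R^n$ is then bounded exactly when its closure in $\mathbb S^n$ misses the equator. The set
$$\widehat K=\{(\lambda x,\lambda):x\in K,\ \lambda>0\}\cup(K_\infty\times\{0\})$$
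is a closed convex cone \cite[Theorem 8.2]{Rock70}. Hence so is
\begin{equation}\label{eq_M}
M(\xi)=\{(x,\lambda)\in\widehat K:\langle F_\xi(y),\lambda y-x\rangle\ge0\ \ \forall y\in K\}
\end{equation}
for each $\xi\in\Delta$. The \emph{extended basic multifunction} is $\hS(\xi)=M(\xi)\cap\mathbb S^n$. By Minty's lemma, $\hS(\xi)$ is the disjoint union of $S(\xi)$ and of its equatorial part
$$S^\infty(\xi)=\{(d,0):d\in K_\infty,\ \|d\|=1,\ \langle F_\xi(y),d\rangle\le0\ \ \forall y\in K\}.$$
The set of \emph{solutions at infinity} and the set of \emph{exceptional weights} are
$$\Sol^\infty(F,K)=S^\infty(\Delta),\qquad E(F,K)=\{\xi\in\Delta:S(\xi)\text{ is empty or unbounded}\}.$$

Assertion (c) below is a known criterion (see Crouzeix \cite{Crouzeix97}), which we recover from (b).

\begin{proposition}\label{prop_values}
\leavevmode
\begin{description}
\item[\rm(a)] The graph of $\hS$ is compact, and $\{\xi\in\Delta:w\in\hS(\xi)\}$ is convex for every $w\in\mathbb S^n$.
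\item[\rm(b)] For every $\xi\in\Delta$, the set $\hS(\xi)$ is nonempty and contractible.
\item[\rm(c)] $E(F,K)=\{\xi\in\Delta:S^\infty(\xi)\ne\emptyset\}$, and this set is compact.
\end{description}
\end{proposition}

\begin{proof}
(a) For fixed $y$, the scalar product in \eqref{eq_M} is continuous in $(\xi,x,\lambda)$ and linear in $\xi$.

(b) We first show that $M(\xi)$ is not a linear subspace. Suppose it is. Since $\lambda\ge0$ on $\widehat K$, we have $M(\xi)=L\times\{0\}$ for a subspace $L\subset K_\infty$, and $F_\xi(y)\perp L$ for all $y\in K$. Thus $K=K'+L$, where $K'=K\cap L^\perp$. For large $k$, let $x^k$ solve $\VI(F_\xi,K'\cap\Ba(0,k))$. If $y=y'+\ell$ with $y'\in K'$ and $\ell\in L$, and if $k\ge\|y'\|$, then
$$\langle F_\xi(y),y-x^k\rangle\ge\langle F_\xi(x^k),y-x^k\rangle=\langle F_\xi(x^k),y'-x^k\rangle\ge0.$$
Any cluster point of $(x^k,1)/\|(x^k,1)\|$ is therefore a unit vector in $M(\xi)\cap(L^\perp\times\R)=\{0\}$, which is absurd.

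So there is a unit vector $a\in M(\xi)$ with $-a\notin M(\xi)$. For $w\in\hS(\xi)$ and $s\in[0,1]$, the vector $(1-s)w+sa$ is a nonzero element of $M(\xi)$. Normalizing it gives a contraction of $\hS(\xi)$ to $a$.

(c) If $S^\infty(\xi)=\emptyset$, then $S(\xi)=\hS(\xi)$ is nonempty and compact. Conversely, if $S(\xi)$ is nonempty and bounded, the connected set $\hS(\xi)$ is the disjoint union of the compact sets $S(\xi)$ and $S^\infty(\xi)$, so the latter is empty. The compactness of $E(F,K)$ now follows from (a).
\end{proof}

The next proof uses both projections of the graph. At the level of connectedness, a similar device appears in \cite[Proposition 4.1]{HKKS25}.

\begin{proposition}\label{prop_shape}
If $\Lambda\subset\Delta$ is nonempty, compact and convex, then $\hS(\Lambda)$ is a compactum of trivial shape.
\end{proposition}

\begin{proof}
By Proposition \ref{prop_values}, the set $G=\{(\xi,w):\xi\in\Lambda,\ w\in\hS(\xi)\}$ is compact. It projects onto $\Lambda$ with contractible fibres and onto $\hS(\Lambda)$ with convex fibres. By Theorem \ref{thm_sher}, the sets $\hS(\Lambda)$, $G$ and $\Lambda$ have the same shape.
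\end{proof}

\begin{proposition}\label{prop_comp}
Let $\Sol^{pr}(F,K)\subset X\subset\R^n$, and let $\A$ be a bounded component of $X$ which meets $\Sol^{pr}(F,K)$. Then $S^\infty(\ri\Delta)=\emptyset$ and $\Sol^{pr}(F,K)\subset\A$.
\end{proposition}

\begin{proof}
Choose $\eta\in\ri\Delta$ and $x\in S(\eta)\cap\A$. Given $\xi\in\ri\Delta$, let $\Lambda$ be the segment $[\eta,\xi]$. Since $S(\Lambda)\subset X$, the component of $S(\Lambda)=\hS(\Lambda)\setminus S^\infty(\Lambda)$ containing $x$ lies in $\A$. Its closure therefore misses the equator. As $\hS(\Lambda)$ is a connected compactum, Theorem \ref{thm_bump} gives $S^\infty(\Lambda)=\emptyset$. Hence $S(\Lambda)=\hS(\Lambda)$ is connected, and $S(\xi)\subset S(\Lambda)\subset\A$.
\end{proof}

\section{Shape, disconnectedness and unboundedness}\label{sec_main}

We treat the three solution sets in turn.

\subsection{Weak Pareto solution sets}

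Let $\Sol^w(F,K)^+$ be the compact subspace $\Sol^w(F,K)\cup\{\infty\}$ of the one-point compactification $\R^n\cup\{\infty\}$.

\begin{theorem}\label{thm_weak}
For every monotone problem $\VVI(F,K)$, the following hold.
\begin{description}
\item[\rm(a)] $\Sol^w(F,K)\cup\Sol^\infty(F,K)$ is a nonempty compactum of trivial shape.
\item[\rm(b)] If $\Sol^w(F,K)$ has a bounded component, then $E(F,K)=\emptyset$ and the whole set $\Sol^w(F,K)$ is a compactum of trivial shape.
\item[\rm(c)] $\Sol^w(F,K)^+$ has the shape of $\Sigma\Sol^\infty(F,K)$.
\item[\rm(d)] If $K$ contains no line, then $\Sol^w(F,K)^+$ has the shape of $\Sigma E(F,K)$.
\end{description}
\end{theorem}

\begin{proof}
Write $W=\Sol^w(F,K)$, $Z=\Sol^\infty(F,K)$ and $X=W\cup Z$. Then $X=\hS(\Delta)$ by Theorem \ref{thm_scal}, and $Z$ is the intersection of $X$ with the equator.

(a) This is Proposition \ref{prop_shape} with $\Lambda=\Delta$.

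(b) The closure of a bounded component of $W=X\setminus Z$ misses $Z$. By (a) and Theorem \ref{thm_bump}, $Z$ is empty. Thus $W=X$, and $E(F,K)=\emptyset$ by Proposition \ref{prop_values}(c).

(c) Let $Y$ be the finite-dimensional compactum obtained by attaching to $X$ the cone over $Z$. The map $Y\to W^+$ that is the identity on $W$ and sends the cone to $\infty$ is a continuous surjection. Its fibres are points and the cone, which is contractible. Collapsing $X$ to a point gives a continuous surjection $Y\to\Sigma Z$ whose fibres are points and $X$. Both descriptions remain valid for $Z=\emptyset$. By (a) and Theorem \ref{thm_sher}, the spaces $W^+$, $Y$ and $\Sigma Z$ have the same shape.

(d) The graph $G$ of $S^\infty$ is compact and projects onto $Z$ with convex fibres. It also projects onto $E(F,K)$, with fibres $S^\infty(\xi)$. Each of these is the intersection of $\mathbb S^n$ with a nonzero closed convex cone containing no line, so it is contractible, as in the proof of Proposition \ref{prop_values}(b). The suspended maps $\Sigma G\to\Sigma Z$ and $\Sigma G\to\Sigma E(F,K)$ have the same fibres as the two projections, together with one-point fibres over the vertices. The assertion follows from Theorem \ref{thm_sher} and (c).
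\end{proof}

\begin{remark}
Assertion (b) contains \cite[Theorems 4.1 and 4.2]{Hieu18}. It also excludes, for instance, a circle or an annulus as a bounded weak Pareto solution set. In terms of integral \v Cech cohomology, (c) gives
$$H^q_c\big(\Sol^w(F,K)\big)\cong\widetilde H^{q-1}\big(\Sol^\infty(F,K)\big)\qquad(q\ge0),$$
where $\widetilde H^{-1}$ is $\mathbb Z$ for the empty set and zero otherwise. The theorem of \cite{Hieu18} on bounded components corresponds to $q=0$.
\end{remark}

\begin{remark}
The hypothesis in (d) cannot be dropped. If $K=\R^2$ and $F_1(x)=-F_2(x)=(-x_2,x_1)$, then $\Sol^w(F,K)^+$ is a two-dimensional sphere, while $E(F,K)$ is a single point.
\end{remark}

We now show that (d) is the only restriction on the shape.

\begin{theorem}\label{thm_real}
Every closed set $Z\subset\Delta$ equals $E(F,K)$ for some monotone problem with $m$ criteria whose constraint set contains no line. Consequently, the shapes of the spaces $\Sol^w(F,K)^+$ arising from such problems, with $n$ arbitrary, are exactly the shapes of the suspensions of closed subsets of $\Delta$.
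\end{theorem}

\begin{proof}
For $Z=\emptyset$, take any monotone problem over a compact set. Otherwise, let $B\subset\R\times\R^m\times\R$ be the convex hull of $\{(1,\eta,\|\eta\|^2):\eta\in Z\}$, and let $T=\R_+B$. Since $B$ is compact and its points have first coordinate $1$, the cone $T$ is closed and contains no line. Put $K=\Delta\times T$. For $p\in\R^m$ and $\tau=(t,q,s)$, define
$$\varphi_\xi(p,\tau)=t\big(\|p\|^2-2\langle\xi,p\rangle\big)+2\langle\xi,q\rangle-s .$$
On $K$ this function is convex in $p$ and linear in $\tau$, so the map $(\nabla_p\varphi_\xi,-\nabla_\tau\varphi_\xi)$ is monotone on $K$. Let $F_l$ be this map when $\xi$ is the $l$-th vertex of $\Delta$. As $\varphi_\xi$ is affine in $\xi$, we have $F_\xi=(\nabla_p\varphi_\xi,-\nabla_\tau\varphi_\xi)$ for all $\xi\in\Delta$.

Here $K_\infty=\{0\}\times T$ and $\langle F_\xi(p,\tau'),(0,\tau)\rangle=-\varphi_\xi(p,\tau)$. So $S^\infty(\xi)\neq\emptyset$ exactly when some $\tau\in B$ satisfies $\varphi_\xi(p,\tau)\ge0$ for all $p\in\Delta$. Since
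$$\max_{\tau\in B}\min_{p\in\Delta}\varphi_\xi(p,\tau)=\max_{\tau\in B}\varphi_\xi(\xi,\tau)=-\min_{\eta\in Z}\|\xi-\eta\|^2,$$
this happens exactly when $\xi\in Z$. It remains to apply Proposition \ref{prop_values}(c) and Theorem \ref{thm_weak}(d).
\end{proof}

\subsection{Proper Pareto solution sets}

The proper Pareto solution set need not be closed. For it we have the following refinement of \cite[Theorem 4.3]{Hieu18}.

\begin{theorem}\label{thm_proper}
Let $\VVI(F,K)$ be monotone. If $\Sol^{pr}(F,K)$ has a bounded component, then $\Sol^{pr}(F,K)$ is the union of an increasing sequence of compacta of trivial shape. In particular, it is connected.
\end{theorem}

\begin{proof}
Proposition \ref{prop_comp} gives $S^\infty(\ri\Delta)=\emptyset$. For $k\ge m$, let $\Lambda_k=\{\xi\in\Delta:\min_l\xi_l\ge1/k\}$. The sets $S(\Lambda_k)=\hS(\Lambda_k)$ increase to $\Sol^{pr}(F,K)$, and Proposition \ref{prop_shape} applies to each of them.
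\end{proof}

\subsection{Pareto solution sets}

For $z\in K$, let $\cone(K-z)=\{\lambda(y-z):\lambda\ge0,\ y\in K\}$ be the cone of feasible directions. No closure is taken.

\begin{definition}
The set $K$ is \emph{polyhedral off its extreme points} if $\cone(K-z)$ is polyhedral for every $z\in K$ that is not an extreme point of $K$.
\end{definition}

Polyhedra have this property. So do strictly convex sets, whose non-extreme points are relatively interior. So do all sets of dimension at most two, where the cones in question are lines, closed half-planes or planes. The property passes to nonempty finite intersections, because the cone of feasible directions of an intersection is the intersection of the cones. It fails for a solid circular cylinder and for a solid circular cone in $\R^3$.

For $x\in K$, define the closed set
$$D(x)=\{y\in K:F(y)(y-x)\le0\}.$$
Assertion (b) of the next lemma is in the spirit of the density theorem of Arrow, Barankin and Blackwell \cite{ABB53}. Density alone would not suffice for us, since the approximating solutions might lie in different components. Browder's theorem supplies a connected approximating set.

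\begin{lemma}\label{lem_D}
Let $\VVI(F,K)$ be monotone and $x\in\Sol(F,K)$.
\begin{description}
\item[\rm(a)] If $y\in D(x)$, then $[x,y]\subset D(x)$ and $F(x)(y-x)=F(y)(y-x)=0$.
\item[\rm(b)] If $D(x)$ is bounded, then it meets the closure of a connected subset of $\Sol^{pr}(F,K)$.
\item[\rm(c)] If $K$ is polyhedral off its extreme points, then $D(x)=\{x\}$ or $x\in\Sol^{pr}(F,K)$.
\end{description}
\end{lemma}

\begin{proof}
(a) For $z\in[x,y]$, monotonicity gives
$$F(x)(y-x)\le F(z)(y-x)\le F(y)(y-x)\le0 .$$
Since $x$ is a Pareto solution, the first vector is zero. Hence all three are zero, and so is $F(z)(z-x)$.

(b) Choose $r$ with $\|y-x\|<r$ for all $y\in D(x)$, and let $B=K\cap\Ba(x,r)$. For $\varepsilon\ge0$ and $y\in B$, put
$$g_l(y)=\langle F_l(y),y-x\rangle,\qquad G(\varepsilon,y)=\sum_{l=1}^m\big(\varepsilon+g_l(y)^+\big)F_l(y),\qquad \Phi(\varepsilon,y)=\Pi_B\big(y-G(\varepsilon,y)\big).$$
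The equation $\Phi(\varepsilon,y)=y$ means that
\begin{equation}\label{eq_fix}
\langle G(\varepsilon,y),w-y\rangle\ge0\qquad\forall w\in B.
\end{equation}
Taking $w=x$, we obtain
\begin{equation}\label{eq_pen}
\sum_{l}\big(g_l(y)^+\big)^2\le\varepsilon\max_{w\in B}\sum_l|g_l(w)| .
\end{equation}
The left-hand side is continuous and vanishes only on $D(x)$. It is therefore bounded away from zero on the compact, possibly empty, set $\{y\in K:\|y-x\|=r\}$. Hence there is $a>0$ such that every solution $(\varepsilon,y)$ of \eqref{eq_fix} with $\varepsilon\le a$ has $\|y-x\|<r$. If $0<\varepsilon\le a$, such a point $y$ belongs to $S(\xi)$, where $\xi\in\ri\Delta$ is proportional to $(\varepsilon+g_l(y)^+)_l$. If $\varepsilon=0$, then $y\in D(x)$ by \eqref{eq_pen}.

By Theorem \ref{thm_browder}, there is a compact connected set $\Gamma\subset[0,a]\times B$ of solutions of \eqref{eq_fix} that meets both $\{\varepsilon=0\}$ and $\{\varepsilon=a\}$. Let $\Gamma'$ be a component of $\Gamma\cap\{\varepsilon>0\}$. By Theorem \ref{thm_bump}, its closure contains a point $(0,\bar y)\in\Gamma$. The projection of $\Gamma'$ to $B$ is a connected subset of $\Sol^{pr}(F,K)$ whose closure contains $\bar y\in D(x)$.

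(c) Suppose $y\in D(x)\setminus\{x\}$, and let $z=(x+y)/2$. The cone $T=\cone(K-z)$ is polyhedral. By (a),
\begin{equation}\label{eq_shift}
F(x)(w-z)=F(x)(w-x)\qquad\forall w\in K.
\end{equation}
Hence the origin is a Pareto solution of the problem over $T$ whose operators are the constants $F_1(x),\dots,F_m(x)$. By Theorem \ref{thm_scal}, there is $\xi\in\ri\Delta$ with $\langle F_\xi(x),d\rangle\ge0$ for all $d\in T$. By \eqref{eq_shift}, $x\in S(\xi)$.
\end{proof}

\begin{theorem}\label{thm_pareto}
Let $\VVI(F,K)$ be monotone, and suppose that one of these conditions holds:
\begin{description}
\item[\rm(i)] $K$ is polyhedral off its extreme points;
\item[\rm(ii)] at least one $F_l$ is strictly monotone;
\item[\rm(iii)] the problem is paramonotone (for instance, symmetric).
\end{description}
If $\Sol(F,K)$ is disconnected, then all its components are unbounded. Under {\rm(i)} or {\rm(ii)}, moreover, $\Sol^{pr}(F,K)$ is always dense in $\Sol(F,K)$.
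\end{theorem}

\begin{proof}
Assume (i) or (ii), and let $x\in\Sol(F,K)$. By Lemma \ref{lem_D}(c) or (a), respectively, $x$ is a proper solution or $D(x)=\{x\}$. In both cases, using Lemma \ref{lem_D}(b) in the second, $x$ lies in the closure of a connected set $Y\subset\Sol^{pr}(F,K)$. This proves the density assertion. Since $Y\cup\{x\}$ is connected, it also shows that every component of $\Sol(F,K)$ meets $\Sol^{pr}(F,K)$. By Proposition \ref{prop_comp}, a bounded component contains all of $\Sol^{pr}(F,K)$, so it is the only component.

Assume (iii). For $x\in\Sol(F,K)$ and $y\in D(x)$, Lemma \ref{lem_D}(a) and paramonotonicity give
\begin{equation}\label{eq_para}
F(y)(w-y)=F(x)(w-y)=F(x)(w-x)\qquad\forall w\in K.
\end{equation}
So $D(x)$ is a connected subset of $\Sol(F,K)$ containing $x$. By Lemma \ref{lem_D}(b), the component of $x$ meets $\Sol^{pr}(F,K)$ whenever $D(x)$ is bounded.

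Let $\A$ be a bounded component of $\Sol(F,K)$. For $x\in\A$ we have $D(x)\subset\A$, so $\A$ meets $\Sol^{pr}(F,K)$. By Proposition \ref{prop_comp}, $\Sol^{pr}(F,K)\subset\A$ and $S^\infty(\ri\Delta)=\emptyset$. To conclude that $\A=\Sol(F,K)$, it suffices to show that $D(x)$ is bounded for every $x\in\Sol(F,K)$. If it is not, take $y^k\in D(x)$ with $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to d\in K_\infty$. By monotonicity and \eqref{eq_para},
$$F(w)(w-y^k)\ge F(y^k)(w-y^k)=F(x)(w-x)\qquad\forall w\in K.$$
Dividing by $\|y^k\|$ and passing to the limit gives $F(w)(d)\le0$ for all $w\in K$. Then $(d,0)\in S^\infty(\xi)$ for every $\xi\in\Delta$, a contradiction.
\end{proof}

To prove that (i) is the weakest possible condition on $K$, we need a form of the characterization of polyhedral cones by their planar projections, which is due to Mirkil \cite{Mirkil57}; see also Klee \cite{Klee59}. We include a proof that covers cones which are not closed.

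\begin{lemma}\label{lem_cone}
Let $T$ be a non-polyhedral convex cone in a finite-dimensional space $V$. Then there are linear forms $u,v$ on $V$ such that
\begin{description}
\item[\rm(L1)] $v\ge0$ on $T$;
\item[\rm(L2)] $u\ge0$ on $T\cap\ker v$;
\item[\rm(L3)] for every $c\in\R$, the form $u+cv$ takes a negative value on $T$.
\end{description}
\end{lemma}

\begin{proof}
Suppose that $T$ admits no such pair. Then no linear image of $T$ admits one either. We prove by induction on $\dim V$ that $T$ is polyhedral, the case $\dim V=0$ being trivial.

First, $T$ is closed. Otherwise, take $a\in\cl(T)\setminus T$, and let $N$ be the cone of linear forms that are nonnegative on $T$ and vanish at $a$. Let $v\in N$ be the sum of a maximal linearly independent subset of $N$. Every member of $N$ then vanishes on $T_0=T\cap\ker v$. Since $a\notin T_0$, proper separation \cite[Theorems 11.3 and 11.7]{Rock70} gives a linear form $u$ with $u\ge0$ on $T_0$ and $u(a)\le0$ that does not vanish identically on $T_0\cup\{a\}$. Conditions (L1) and (L2) hold, so $u+cv\ge0$ on $T$ for some $c$. By continuity, $u(a)=(u+cv)(a)\ge0$. Thus $u(a)=0$ and $u+cv\in N$. It follows that $u=0$ on $T_0\cup\{a\}$, a contradiction.

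For $a\in T\setminus\{0\}$, the image of $T$ in $V/\R a$ is polyhedral by induction. Hence so is $T+\R a=\cone(T-a)$. If $T$ contains a line $\R a$, we are done. Otherwise, either $T=\{0\}$ or $T$ is generated by a compact hyperplane section $B$ not containing the origin. For $a\in B$, the cone $\cone(T-a)$ is generated by finitely many vectors of $T-a$. The convex hull of these vectors and the origin lies in $T-a$ and is a neighbourhood of the origin in that cone. So $B$ coincides with a polyhedron near $a$, and some neighbourhood of $a$ contains only finitely many extreme points of $B$. By compactness, $B$ is a polytope, and $T$ is polyhedral.
\end{proof}

\begin{theorem}\label{thm_char}
For a nonempty closed convex set $K\subset\R^n$, the following are equivalent.
\begin{description}
\item[\rm(a)] $K$ is polyhedral off its extreme points.
\item[\rm(b)] Whenever a monotone VVI over $K$ has a disconnected Pareto solution set, all components of that set are unbounded.
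\item[\rm(c)] No monotone bicriteria VVI over $K$ has a bounded disconnected Pareto solution set.
\item[\rm(d)] For every monotone VVI over $K$, the proper Pareto solutions are dense in the Pareto solution set.
\end{description}
\end{theorem}

\begin{proof}
By Theorem \ref{thm_pareto}, (a) implies (b) and (d). Clearly (b) implies (c). Assuming that (a) fails, we construct a problem that violates both (c) and (d).

\emph{Step 1: the operators.} After a translation and a dilation, we may suppose that $\pm e\in K$ for a unit vector $e$ and that $T=\cone(K)$ is not polyhedral. Take $u,v$ from Lemma \ref{lem_cone}. Since $\pm e\in T$, (L1) and (L2) give $v(e)=u(e)=0$. By (L2) and (L3), $v$ does not vanish identically on $K$. Put
$$t(x)=\langle e,x\rangle,\qquad b(s)=2s-s^2,\qquad H(x)=x-\Pi_{\Ba(0,1)}(x).$$
The map $H$ is continuous and monotone, and it vanishes on $\Ba(0,1)$. Define
\begin{align*}
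F_1(x)&=b(t(x))\,\nabla v-b'(t(x))\,v(x)\,e+H(x),\\
F_2(x)&=t(x)\,\nabla u-u(x)\,e-\nabla v+H(x).
\end{align*}
The map $F_2-H$ is affine with skew-symmetric linear part. From $b(s)-b(s')-b'(s)(s-s')=(s-s')^2$ and (L1) we get
$$\langle(F_1-H)(x)-(F_1-H)(y),x-y\rangle=\big(v(x)+v(y)\big)\big(t(x)-t(y)\big)^2\ge0\qquad(x,y\in K).$$
So $\VVI(F,K)$ is monotone.

\emph{Step 2: boundedness and existence.} For $\xi\in\Delta$ and $x\in K$,
\begin{equation}\label{eq_test}
\langle F_\xi(x),x\rangle=\big(\xi_1t(x)^2-\xi_2\big)v(x)+\|x\|\,(\|x\|-1)^+ .
\end{equation}
This is positive when $\|x\|>\rho:=1+\|\nabla v\|$. Since $0\in K$, it is nonpositive at every solution of $\VI(F_\xi,K)$ or of $\VI(F_\xi,K\cap\Ba(0,\rho+1))$. Hence $\emptyset\neq S(\xi)\subset\Ba(0,\rho)$ for all $\xi$. In particular, $\Sol(F,K)$ is bounded and $\Sol^{pr}(F,K)$ is nonempty.

\emph{Step 3: a set of non-proper solutions.} The set
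$$\A=\{x\in\Sol(F,K):v(x)=0,\ t(x)\ge0\}$$
is closed in $\Sol(F,K)$. For $x\in K$ with $v(x)=0$ and $\|x\|\le1$, and for all $y\in K$,
\begin{equation}\label{eq_face}
F(x)(y-x)=\Big(b(t(x))\,v(y),\ \ t(x)u(y)-u(x)t(y)-v(y)\Big).
\end{equation}
For $x=e$ this vector is $(v(y),u(y)-v(y))$. By (L1) and (L2), it is zero whenever it is nonpositive. Thus $e\in\A$.

Let $x\in\A$. As $x\in S(\xi)$ for some $\xi$, Step 2 and \eqref{eq_test} give $\|x\|\le1$, so \eqref{eq_face} applies. For $y=\pm e$ it yields the vectors $(0,\mp u(x))$, whence $u(x)=0$. If $t(x)$ were zero, \eqref{eq_face} would equal $(0,-v(y))$, and $x$ would not be a Pareto solution. So $t(x)>0$. For any $\xi\in\Delta$ with $x\in S(\xi)$ we now have
$$\xi_2t(x)\,u(y)+\big(\xi_1b(t(x))-\xi_2\big)v(y)\ge0$$
for all $y\in K$, and hence for all $y\in T$. By (L3), $\xi_2=0$. We have shown that
\begin{equation}\label{eq_A}
x\in\A,\ \ x\in S(\xi)\quad\Longrightarrow\quad t(x)>0\ \text{ and }\ \xi=(1,0).
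\end{equation}
In particular, $\A$ contains no proper Pareto solution.

\emph{Step 4: $\A$ is open in $\Sol(F,K)$.} Suppose that $x^k\in\Sol(F,K)\setminus\A$ and $x^k\to x\in\A$. Passing to a subsequence, we have $x^k\in S(\xi^k)$ with $\xi^k\to\xi$. Then $x\in S(\xi)$, so $\xi=(1,0)$ and $t(x)>0$ by \eqref{eq_A}. For large $k$ we have $t(x^k)>0$, and therefore $v(x^k)>0$, because $x^k\notin\A$. Since \eqref{eq_test} is nonpositive at $(\xi^k,x^k)$, it follows that $\xi_1^k\,t(x^k)^2\le\xi_2^k$. In the limit $t(x)^2\le0$, a contradiction.

Thus $\A$ is a nonempty, relatively open and closed subset of the bounded set $\Sol(F,K)$, and it is disjoint from the nonempty subset $\Sol^{pr}(F,K)$. So (c) and (d) both fail.
\end{proof}

\begin{remark}
It follows that \cite[Question 5.1]{Hieu18} has a positive answer for $n\le2$ and a negative answer for every $n\ge3$. By Theorem \ref{thm_pareto} and Remark \ref{rem_sym}, the answer for symmetric problems is positive in all dimensions.
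\end{remark}

\section{Examples and open questions}\label{sec_ex}

\subsection{Examples}

The first example shows that trivial shape cannot be replaced by contractibility, or by path-connectedness, in Theorem \ref{thm_weak}.

\begin{example}
Let $X\subset\R^3$ be the closure of $\{(s,s^2,\sin(1/s)):0<s\le1\}$, and let $K$ be its convex hull. Take the constant maps $F_1=(0,1,0)$ and $F_2=(-2,1,0)$. On $X$ we have $\langle F_\xi,x\rangle=(x_1-\xi_2)^2-\xi_2^2$. The minimizers of this linear function on $X$ form the set $X\cap\{x_1=\xi_2\}$, which is a point or a segment and hence equals $S(\xi)$. So $\Sol^w(F,K)=X$. This is a closed topologist's sine curve, which is not path-connected.
\end{example}

The second example shows that polyhedrality cannot simply be omitted from the theorem of Yen and Yao on Pareto solutions, even for skew-symmetric affine operators over a compact set.

\begin{example}\label{ex_affine}
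Let $K=\{x\in\R^3:x_1^2\le x_2\le1,\ 0\le x_3\le2\}$ and
$$F_1(x)=(0,\,x_3,\,-x_2),\qquad F_2(x)=(-x_3,\,-1,\,x_1).$$
We compute the solutions with $x_2<1$. By monotonicity, any $x,y\in S(\xi)$ satisfy $\langle F_\xi(x),y-x\rangle=0$.

If $\xi_2\ge\xi_1$ and $x=(1,1,0)$, then $\langle F_\xi(x),y-x\rangle=\xi_2(1-y_2)+(\xi_2-\xi_1)y_3\ge0$ on $K$. So $x\in S(\xi)$, and every $y\in S(\xi)$ has $y_2=1$.

If $0<\xi_2<\xi_1$, put $\varepsilon=\xi_2/\xi_1$ and $x=(\varepsilon,\varepsilon^2,2\varepsilon)$. Then
$$\langle F_\xi(x),y-x\rangle=\xi_2\big(y_2-y_1^2+(y_1-\varepsilon)^2\big)\ge0\qquad(y\in K).$$
So $x\in S(\xi)$, and every $y\in S(\xi)$ has $(y_1,y_2)=(\varepsilon,\varepsilon^2)$. Moreover, $F_\xi(y)$ must be orthogonal to the tangent vector $(1,2\varepsilon,0)$, which gives $y_3=2\varepsilon$. Thus $S(\xi)=\{x\}$.

Finally, at $x=(0,0,s)$ we have $F(x)(y-x)=(sy_2,\,-sy_1-y_2)$. It follows that $S(1,0)=\{(0,0,s):0\le s\le2\}$, and that $(0,0,s)$ is a Pareto solution exactly when $s>0$. Therefore
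$$\Sol(F,K)\cap\{x_2<1\}=\{(0,0,s):0<s\le2\}\cup\{(\varepsilon,\varepsilon^2,2\varepsilon):0<\varepsilon<1\}.$$
The half-open segment is open and closed in $\Sol(F,K)$. Hence $\Sol(F,K)$ is bounded and disconnected.
\end{example}

The last example answers \cite[Question 5.2]{Hieu18} in the negative for all three solution sets.

\begin{example}
Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,0]$ and satisfy $\chi'(s)=e^{-1/s}$ for $s>0$. Then $\chi$ is convex and $0\le\chi'<1$, so $(\alpha,\beta)\mapsto\alpha+\chi(\beta-\alpha)$ is convex and nondecreasing in each variable. Consequently,
$$g(x)=x_1^2+\chi\big(e^{-x_2}-x_1^2\big),\qquad f_1(x)=g(x)-2x_1,\qquad f_2(x)=g(x)+2x_1$$
are smooth convex functions on $K=\R^2$. The maps $F_l=\nabla f_l$ define a symmetric monotone problem.

The derivative $\partial g/\partial x_2=-e^{-x_2}\chi'(e^{-x_2}-x_1^2)$ vanishes exactly when $e^{-x_2}\le x_1^2$, and at such points $\partial g/\partial x_1=2x_1$. Hence
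$$S(\xi)=\{x\in\R^2:x_1=\xi_1-\xi_2,\ e^{-x_2}\le x_1^2\},$$
which is empty for $\xi_1=\xi_2$. By Theorem \ref{thm_scal},
\begin{align*}
\Sol^w(F,K)&=\{x:0<|x_1|\le1,\ x_2\ge-2\ln|x_1|\},\\
\Sol(F,K)=\Sol^{pr}(F,K)&=\{x:0<|x_1|<1,\ x_2\ge-2\ln|x_1|\}.
\end{align*}
Each set has two components. In agreement with Theorem \ref{thm_weak}(a), the components are joined at infinity, in the direction $(0,1)$.

Since $S(\xi)$ is the set of minimizers of $\xi_1f_1+\xi_2f_2$, the set $\Sol^w(F,K)$ is also the weak Pareto solution set of the convex problem of minimizing $(f_1,f_2)$ on $\R^2$. This settles the second question in \cite[Remark 18]{Hieu26} as well.
\end{example}

\subsection{Open questions}

The operators in Example \ref{ex_affine} are affine, while those in the proof of Theorem \ref{thm_char} are not. Also, neither construction addresses how many bounded components can occur.

\begin{question}
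Over which closed convex sets is every bounded Pareto solution set of a monotone \emph{affine} VVI connected?
\end{question}

\begin{question}
For a given number of criteria, how many components can the Pareto solution set of a monotone VVI over a compact convex set have?
\end{question}

\end{document}
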